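# Ranking Is Not Required: One Representation for Every Same-Pool Audit

Claude

*Autonomous unpublished manuscript*

## Abstract

A same-pool audit measures how much a gate can gain from a coarse representation of public information. Suppose that representation must be frozen before the baseline and its competitors are chosen from $J$ actions. We ask how many cells it needs to retain a given fraction of every attainable gain. Exact retention requires $J!$ cells, one per ranking of the actions. We show that $(C/\varepsilon)^J$ cells retain a $1-\varepsilon$ fraction for every baseline and every action family at once. This holds however small or unequal the gains are, and the resulting gates never switch to a conditionally worse action. The bound is sharp up to the constant $C$ for $\varepsilon\ge(\ln J)/J$. Retaining a fraction $\rho\le1/2$ takes $\Theta(\log J+J\sqrt\rho)$ bits. A constant number of bits per action can thus replace the ranking, but polynomially many cells can lose almost all of some gain.

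## 1 Introduction

A representation can be perfect for one comparison and useless for the next. Take three actions and two equally likely public states. Let the success probabilities be $(.9,.6,.2)$ in one state and $(.9,.2,.6)$ in the other. A router over all three actions loses nothing by ignoring the state. If the first action becomes unavailable, the same state is worth 20 percentage points.

*Coverage Is Not Conversion* (Anonymous, 2026) measures this value by a frontier $\Gamma_Z$, the best gain available from a frozen coarsening $Z$ of public state. Its diagnosis is local to a baseline–proposal pair, and it changes in one domain when the action family grows. That paper therefore also checks several families and all their reference methods. This suggests a question: *how fine must one representation be to serve every such audit?*

Two cells suffice for one pair, and $J$ cells suffice for one family. Recording the conditional ranking of all $J$ actions serves every audit, using about $J\log_2J$ bits. Rounding each success probability is cheaper, but controls only additive error. It can erase the whole gain of a rarely active proposal. A relative guarantee must handle all scales together. It must also prevent a rare large harm from cancelling many small rescues.

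**Contributions.** We determine the worst-case number of bits, up to constant factors, at every level of retention. For $(\ln J)/J\le\varepsilon\le1/2$, retaining $1-\varepsilon$ takes $J\log_2(1/\varepsilon)+O(J)$ bits. The upper bounds cover all $J2^{J-1}$ choices of baseline and family. The lower bounds use pairs only. The construction predicts nearly all useful switches and then removes every harmful one with $O(J)$ further bits.

**Relation to prior work.** The pair and family frontiers come from Anonymous (2026). Their monotonicity under coarsening is due to Blackwell (1953). Bhatt et al. (2021) and Pensia et al. (2022) study quantizers that retain a fraction of mutual information or of a divergence. Our target is a collection of one-sided gains, each with its own scale. Indyk and Wagner (2017) preserve all pairwise distances multiplicatively by hierarchical coding. Their distances are symmetric, and their sketch length depends on the ratio of the extreme scales.

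The closest general result is geometric. Improving on Barvinok (2014), Naszódi et al. (2020) approximate a $d$-dimensional convex body within a factor $1-\varepsilon$ using $\mathrm e^{O(d)}\varepsilon^{-(d-1)/2}$ vertices. They measure error from the centroid. Gain is measured from the baseline, which can be a vertex of the relevant body. Corollary 9 handles arbitrary centres for these bodies and shows that the exponent then roughly doubles.

Several ingredients are classical. Lemma 2 extends the fact that an acyclic orientation is determined by its score vector. Lemma 3 follows the packing argument of Haussler (1995) and Chazelle, in its shallow form (Dutta et al., 2016; Mustafa, 2016). Lemma 4 adapts the sampling argument of Karger et al. (1995). Packing followed by inner approximation also underlies the Mnets of Dutta et al. (2019). The bipartite example behind our $\lfloor J^2/4\rfloor$ bound is a familiar obstruction to directed sparsification (see Yoshida, 2026). The contribution is the retention trade-off and the construction that attains it.

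## 2 Measuring What a Shared Representation Retains

### 2.1 Fix the actions and leave the audit open

A unit has public state $G$ and outcomes $Y_1,\dots,Y_J\in\{0,1\}$ for $J\ge2$ fixed actions on one pool. The endpoint may be retained-set coverage or answer correctness. Write $p_j(G)=\mathbb E[Y_j\mid G]$.

An *audit* $a=(b,A)$ consists of a family $A\subseteq[J]$ and a baseline $b\in A$. There are $T=J2^{J-1}$ audits, and $T+1\le4^J$. For a deterministic coarsening $Z=h(G)$, the frontier is

$$\Gamma_Z(a)=\mathbb E\max_{j\in A}\mathbb E[Y_j-Y_b\mid Z].$$

We say that $Z$ *retains* $\rho$ if

$$\Gamma_Z(a)\ge\rho\,\Gamma_G(a)\qquad\text{for every audit }a. \tag{R}$$

Let $N(J,\rho)$ be the least $N$ such that every law has a coarsening with at most $N$ cells satisfying (R). The coarsening may depend on the law, but not on the audit. Define $N_2(J,\rho)\le N(J,\rho)$ by requiring (R) only when $|A|=2$.

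A router is *safe* if its chosen action $j$ satisfies $p_j(G)\ge p_b(G)$ almost surely. This condition refers to the full public state, although the router sees only $Z$.

### 2.2 Three levels of retention

**Theorem 1 (Size of a shared representation).** *There is a universal constant $C$ such that the following hold for every $J\ge2$.*

*(i) $N_2(J,1)=N(J,1)=J!$.*

*(ii) For $0<\varepsilon\le1/2$,*

$$N(J,1-\varepsilon)\le(C/\varepsilon)^J.$$

*If also $\varepsilon\ge(\ln J)/J$, then $N_2(J,1-\varepsilon)\ge(60\varepsilon)^{-J}$.*

*(iii) For $0<\rho\le1/2$,*

$$\max\left\{\lfloor J^2/4\rfloor,\ 2^{J\sqrt\rho/3-2}\right\}\le N_2(J,\rho)\le N(J,\rho)\le CJ^2\,2^{CJ\sqrt\rho}.$$

*Safe routers attain the gains in all three upper bounds.*

For a pair with rescue mass $R=\Pr(Y_j=1,Y_b=0)$, information loss is $R-\Gamma_Z$. Part (ii) keeps it within $\varepsilon\Gamma_G$ of its minimum for all pairs at once. The guarantee also covers a strong control, since the baseline may be the best fixed action in the family.

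Part (iii) describes a limited budget. With $r$ bits, between a sufficiently large multiple of $\log J$ and $J$, the fraction that can be guaranteed has order $(r/J)^2$. Polynomially many cells guarantee only $O(\log^2J/J^2)$.

*Proof of Theorem 1(i).* Let $\sigma$ rank the coordinates of $p(G)$, with ties broken by index. Choosing the first member of $A$ under $\sigma$ is optimal and safe. Hence $\Gamma_\sigma=\Gamma_G$.

Conversely, let $p(G)$ be a uniformly random permutation of $(1/J,\dots,J/J)$. Two distinct permutations order some pair oppositely. Placing them in one cell strictly lowers that pair's frontier. □

**A finite-state reduction.** For the remaining upper bounds, replace $G$ by $\sigma$ and $p$ by $\bar p(\sigma)=\mathbb E[p(G)\mid\sigma]$. No frontier changes. If $\bar p_j(\sigma)>\bar p_b(\sigma)$, then $j$ precedes $b$ in $\sigma$, so $p_j(G)\ge p_b(G)$. It therefore suffices to treat a finite state space and to switch only for a strict improvement.

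## 3 Few Cells for All Audits

For a score vector $f\in\mathbb R^J$ and an audit $a=(b,A)$, put

$$g_a(f)=\max_{j\in A}f_j-f_b\ge0.$$

Let $j_a(f)$ be the maximizer with the smallest index. Then $\Gamma_G(a)=\mathbb E\,g_a(p(G))$.

A *table* $\pi$ specifies an action $\pi(a)\in A$ for every audit. It is *safe at $f$* if $f_{\pi(a)}>f_b$ whenever $\pi(a)\ne b$. Each cell of our representation will name one table. We first fix weights $w_a\ge0$ and preserve the weighted gain $\sum_aw_ag_a(f)$. Section 3.3 removes the weights.

### 3.1 What does net flow reveal?

A *query* $(a,t)$ charges a fee $t>0$ for leaving the baseline. Its answer at $f$ is $j_a(f)$ if $g_a(f)>t$, and $b$ otherwise. Call the first case a *switch*.

**Lemma 2 (Net flow determines the answers).** *Fix any finite list of queries and any $r\ge0$. As $f$ varies, the number of answer lists with at most $r$ switches is at most $\{2\mathrm e(1+2r/J)\}^J$.*

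*Proof.* Let query $i$ have family $A_i$, baseline $b_i$ and fee $t_i$. Its answer $o_i$ maximizes

$$u_i(j,f)=f_j-t_i\mathbf 1\{j\ne b_i\}$$

over $j\in A_i$. Ties follow a fixed priority: baseline first, then index. Define the net flow $x=\sum_i(\mathbf e_{o_i}-\mathbf e_{b_i})\in\mathbb Z^J$. If $f'$ has answers $o_i'$ and net flow $x'$, then

$$\langle x-x',f-f'\rangle=\sum_i[u_i(o_i,f)-u_i(o_i',f)]+\sum_i[u_i(o_i',f')-u_i(o_i,f')].$$

Every bracket is nonnegative. If $x=x'$, they all vanish. Both answers are then optimal at both vectors, and the priority forces $o_i=o_i'$.

Thus $x$ determines the answers. With at most $r$ switches, $\|x\|_1\le2r$. The number of such integer vectors is at most $2^J\binom{\lfloor2r\rfloor+J}{J}$, which gives the bound. □

This count depends on neither the number of queries nor their fees. That is why the scales of the gains will not enter the final bound.

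Normalize scores by setting $\mathcal F=\{f:\sum_aw_ag_a(f)=1\}$. Define $d(f,f')=\sum_aw_ad_a(f,f')$, where

$$d_a(f,f')=\begin{cases}|g_a(f)-g_a(f')|,&j_a(f)=j_a(f'),\\ \max\{g_a(f),g_a(f')\},&j_a(f)\ne j_a(f').\end{cases}$$

**Lemma 3 (Few reference scores).** *For $0<\delta\le1$, there is a set $\mathcal N\subseteq\mathcal F$ of size at most $4(2500/\delta)^J$ such that every $f\in\mathcal F$ has some $f'\in\mathcal N$ with $d(f,f')\le\delta$.*

Appendix A.1 proves this by applying Lemma 2 to random queries.

### 3.2 Predict the switches, then confirm them

Following a nearby reference $f'$ is not enough. The distance $d$ sees only positive gains, so a switch recommended by $f'$ can be arbitrarily harmful at $f$. We need a short description of switches that are known to be safe.

Consider a multigraph with ordered edges. Call an edge set $U$ *closed* if it contains every edge whose endpoints are joined by a path of earlier edges in $U$.

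**Lemma 4 (Short descriptions inside closed sets).** *Fix a multigraph on $[J]$ with at most $T$ ordered edges, masses $m_a\ge0$, and $\beta>0$. There is a family of at most $(T+1)32^J$ edge sets with the following property. Every closed $U$ with $m(U^c)\le\beta$ contains a member $V$ of the family with $m(V^c)\le5\beta$.*

The proof is in Appendix A.2. We now combine the two descriptions.

**Theorem 5 (A list of safe tables).** *There is a universal $C_0$ with the following property. For all weights $w_a\ge0$ and $0<\varepsilon\le1/2$, some list of at most $(C_0/\varepsilon)^J$ tables contains, for every $f\in\mathbb R^J$, a table $\pi$ that is safe at $f$ and satisfies*

$$\sum_{a=(b,A)}w_a(f_{\pi(a)}-f_b)\ge(1-\varepsilon)\sum_aw_ag_a(f). \tag{W}$$

*Proof.* The all-baseline table handles vectors with zero weighted gain. By positive homogeneity, we may otherwise assume $f\in\mathcal F$. Put $\delta=\varepsilon/11$ and take $\mathcal N$ from Lemma 3.

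*The list.* Fix $f'\in\mathcal N$, and write $g_a'=g_a(f')$ and $j_a'=j_a(f')$. Each audit with $g_a'>0$ gives an edge between $b$ and $j_a'$, with mass $m_a=w_ag_a'$. Its level $\ell_a$ is the integer power of two in $(g_a'/2,g_a']$. Order the edges by nondecreasing level and apply Lemma 4 with $\beta=2\delta$.

For each resulting set $V$, include the table that chooses $j_a'$ for $a\in V$ and the baseline elsewhere. The list has size at most

$$1+4(2500/\delta)^J(T+1)32^J\le(C_0/\varepsilon)^J.$$

*Confirmed edges.* Given $f$, choose $f'\in\mathcal N$ with $d(f,f')\le\delta$, and put $u=f-f'$. Draw $\xi$ uniformly from $[0,\max_a\ell_a)$. Call edge $a$ *confirmed* if

$$\left\lfloor\frac{u_{j_a'}+\xi}{\ell_a}\right\rfloor=\left\lfloor\frac{u_b+\xi}{\ell_a}\right\rfloor.$$

A confirmed edge has $|u_{j_a'}-u_b|<\ell_a\le g_a'$, so $f_{j_a'}>f_b$. The grids are nested and earlier edges use grids at least as fine. Hence the set $U$ of confirmed edges is closed.

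We claim that

$$g_a'\Pr_\xi(a\notin U)\le2d_a(f,f').$$

If $j_a(f)\ne j_a'$, this follows from $d_a\ge g_a'$. Otherwise $|u_{j_a'}-u_b|=d_a$. The grid then separates the two points with probability at most $d_a/\ell_a\le2d_a/g_a'$.

Summing gives $\mathbb E_\xi\,m(U^c)\le2\delta$. Fix a shift with $m(U^c)\le2\delta$. Lemma 4 supplies $V\subseteq U$ with $m(V^c)\le10\delta$. Its table is safe at $f$. The list does not depend on $\xi$, so the shift need not be recorded.

*The loss.* If $a\in V$ and $j_a(f)=j_a'$, the table loses nothing. If $a\in V$ and the maximizers differ, safety bounds the loss by $g_a(f)\le d_a$. Every other audit loses $g_a(f)\le g_a'+d_a$. The weighted loss is therefore at most

$$d(f,f')+m(V^c)\le11\delta=\varepsilon.\qquad□$$

### 3.3 From a weighted average to every audit

A *scheme* assigns to each state $s$ a table that is safe at $p(s)$. The assigned table is a coarsening $Z$, and $\Gamma_Z(a)$ is at least the scheme's gain on $a$. We will mix schemes, then make the mixture deterministic.

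**Lemma 6 (Removing randomization).** *Let $\Lambda$ be a finite set of labels, each carrying a table. Let $q(z\mid s)$ be a randomized assignment that uses only tables safe at $p(s)$. Fix $H$ linear functionals of $q$. There is an assignment $q'$ with the same values of these functionals, and a scheme using at most $|\Lambda|+H$ tables whose gain on every audit is at least that of $q'$.*

*Proof.* Suppose there are $n$ states. Assignments supported within the support of $q$ and having the prescribed values form a nonempty polytope. It is defined by nonnegativity and $n+H$ equations. A vertex $q'$ has at most $n+H$ positive entries. Every state uses at least one, so at most $H$ states are randomized.

Give each of these states its own optimal table, keeping the baseline when no improvement is available. This table is safe and maximizes every audit's gain at that state. Follow $q'$ elsewhere. □

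*Proof of the upper bound in Theorem 1(ii).* Audits with $\Gamma_G(a)=0$ need no attention. For the others, let $v_a$ be a scheme's gain divided by $\Gamma_G(a)$. Put $Q=(C_0/\varepsilon)^J$.

Given a probability vector $(y_a)$, apply Theorem 5 with $w_a=y_a/\Gamma_G(a)$. Taking expectations in (W) gives a scheme with at most $Q$ tables and $\sum_ay_av_a\ge1-\varepsilon$.

There are finitely many schemes with at most $Q$ tables. The minimax theorem therefore gives a mixture of them with $v_a\ge1-\varepsilon$ for every $a$. By Carathéodory's theorem, $T+1$ schemes suffice in this mixture. Apply Lemma 6, using the audit gains as the functionals. The resulting scheme has at most

$$(T+1)Q+T\le(C/\varepsilon)^J$$

tables. □

### 3.4 A smaller budget

*Proof of the upper bound in Theorem 1(iii).* Put $k=\min\{J,\lfloor(2\rho)^{-1/2}\rfloor\}$. Split the actions into nonempty blocks $I_1,\dots,I_k$ of size at most

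$$n=\lceil J/k\rceil\le1+3J\sqrt\rho.$$

For each ordered pair $(i,l)$, Section 3.3 gives a scheme retaining $1/2$ on the actions $I_i\cup I_l$. It uses at most $(2C)^{2n}$ tables. A union containing one action needs just one table.

Draw $(i,l)$ uniformly and record it with that scheme's table. For an audit $(b,A)$ with $b\in I_i$, use the table's choice for $(b,\{b\}\cup(A\cap I_l))$. If $b\notin I_i$, keep the baseline. The gain on $(b,A)$ is at least

$$\frac1{2k^2}\sum_{l=1}^k\Gamma_G\big(b,\{b\}\cup(A\cap I_l)\big)\ge\frac{\Gamma_G(b,A)}{2k^2}\ge\rho\,\Gamma_G(b,A).$$

The first inequality bounds a maximum of nonnegative gains by their sum.

For Lemma 6, use one functional for each $(i,l)$, $b\in I_i$ and $A'\subseteq I_l$. It records the gain on $(b,\{b\}\cup A')$ contributed by labels tagged $(i,l)$. Every audit gain is a sum of these functionals, and there are at most $k^2n2^n$ of them. We obtain a scheme with at most $k^2\{(2C)^{2n}+n2^n\}$ tables. Enlarging $C$ proves the bound. □

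## 4 Why the Cells Are Needed

The lower bounds use a state $G$ that is uniform on $n$ values, together with real scores $f(G)$. One increasing affine map places all scores in $[0,1]$ and leaves retention ratios unchanged. To realize a same-pool law, take $J$ singleton actions with conditionally independent correctness and these success probabilities.

Call a proposal $u$ and baseline $v$ *decisive* if there is a $D>0$ such that, at every state, $f_u-f_v$ either lies in $(0,D]$ or is at most $-nD$. One negative state then cancels all positive states in its cell. In score units,

$$\Gamma_Z(v,\{u,v\})=\mathbb E\big[(f_u-f_v)\,\mathbf 1\{f_u>f_v\text{ throughout the cell }Z\}\big]. \tag{D}$$

### 4.1 Retaining any fraction has a cost

**Proposition 7 (Two-sided activation).** *For $0<\rho\le1$,*

$$N_2(J,\rho)\ge\max\left\{\lfloor J^2/4\rfloor,\ 2^{J\sqrt\rho/3-2}\right\}.$$

*Proof.* Use $\lfloor J/2\rfloor$ proposals and $\lceil J/2\rceil$ baselines. Each action is on or off. A proposal scores $1$ when on and $-n$ when off. A baseline scores $0$ when on and $n+1$ when off. Every proposal–baseline pair is decisive. Its difference is positive, and equal to one, exactly when both actions are on.

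First take one state for each pair, with only that pair on. By (D), positive retention forces every state into its own cell. This gives $\lfloor J^2/4\rfloor$.

Next take all $2^J$ on–off patterns. Each pair has frontier $1/4$. Suppose $Z$ has $N$ cells, and let $\nu_z$ count the actions that are on throughout cell $z$. At most $\nu_z^2/4$ pairs contribute to (D) in that cell. Retention therefore requires

$$\mathbb E\nu_Z^2\ge\rho\lfloor J^2/4\rfloor\ge\rho J^2/9.$$

Also $\Pr(Z=z)\le2^{-\nu_z}$, so $\mathbb E2^{\nu_Z}\le N$. The function $(\log_2x)^2$ is increasing and concave on $[4,\infty)$. Jensen's inequality applied to $2^{\nu_Z+2}$ gives

$$\mathbb E(\nu_Z+2)^2\le(\log_2N+2)^2.$$

Hence $\log_2N+2\ge J\sqrt\rho/3$. □

This completes Theorem 1(iii).

### 4.2 High retention requires fine resolution

*Proof of the lower bound in Theorem 1(ii).* The claim is trivial for $\varepsilon>1/4$. Otherwise put $k=\lfloor1/(4\varepsilon)\rfloor$. Then

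$$\frac1{8\varepsilon}\le k\le\frac{J}{4\ln J}<J.$$

Use $k$ baselines and $m=J-k$ proposals. The state is a uniform vector $L\in[k]^m$. Put $K=2k^m+2$. Baseline $r$ scores $-2K^r$, and proposal $u$ scores $-K^{L_u}$.

Their difference lies in $[K^r,2K^r]$ when $L_u\le r$. Otherwise it is at most $-k^m\cdot2K^r$. Every proposal–baseline pair is thus decisive.

Let $\bar L_u$ be the largest value of $L_u$ in the current cell. By (D), pair $(u,r)$ loses at least $K^r\Pr(L_u\le r<\bar L_u)$. Its full frontier is at most $2K^r$. Retaining $1-\varepsilon$ therefore requires

$$\Pr(L_u\le r<\bar L_u)\le2\varepsilon.$$

Summing over $u$ and $r$ gives

$$\mathbb E\sum_u(\bar L_u-L_u)\le2\varepsilon km\le m/2.$$

At least half the states have total deficit $\sum_u(\bar L_u-L_u)\le m$. Within a cell, the nonnegative deficit vector determines the state. Each cell therefore contains at most $\binom{2m}{m}\le4^m$ such states. Using $k\ln k\le J/4$,

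$$N\ge\tfrac12(k/4)^{J-k}\ge\tfrac12\left(\frac1{32\,\mathrm e^{1/4}\varepsilon}\right)^J\ge(60\varepsilon)^{-J}.\qquad□$$

### 4.3 Why dimension alone does not explain the bound

The score vector has $J$ coordinates, so an exponential bound may look like a general quantization fact. It fails for general linear comparisons. A *lottery* chooses an action with fixed probabilities.

**Proposition 8 (No finite bound for lotteries).** *If the baseline and proposal may be arbitrary lotteries over four actions, no finite number of cells retains a positive fraction for every law.*

*Proof.* Take $n\ge2$ states with angles $\theta_s=2\pi s/n$ and scores

$$f(s)=(\cos\theta_s,\sin\theta_s,1,0).$$

Put $\eta=\{1-\cos(2\pi/n)\}/(n+1)$. Let $c^s=(\cos\theta_s,\sin\theta_s,\eta-1,c_4^s)$, where the last coordinate makes the sum zero. The positive and negative parts of $c^s$ have equal mass. Thus $c^s$ is a positive multiple of a difference of two lotteries.

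Now $\langle c^s,f(s')\rangle=\cos(\theta_s-\theta_{s'})-1+\eta$. This equals $\eta$ at $s'=s$ and is at most $-n\eta$ elsewhere. Positive retention forces each state into its own cell, and $n$ is arbitrary. □

The upper bound uses the fact that a switch moves one unit from one action to another. This gives integer net flows in Lemma 2 and paths of confirmed edges in Lemma 4.

## 5 Discussion and Conclusion

One representation can serve every audit of a fixed action set. Exact retention costs about $\log_2J$ bits per action. Any fixed relative loss reduces this to a constant, even when every switch must be safe. Protecting all families has the same worst-case order of cost as protecting pairs. That cost remains exponential in cells, which is a reason to declare the intended comparisons before freezing a small partition.

These are population existence results. The representation depends on the conditional success probabilities, and we give no efficient procedure for learning it. The constants are large and offer no improvement over $J!$ for ten actions. The lower bounds use very small frontiers, as a relative criterion permits. The upper bounds use only conditional means, so they also cover integrable quality–cost utilities.

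For $0<\varepsilon<(\ln J)/J$, monotonicity places $N(J,1-\varepsilon)$ between $\{J/(60\ln J)\}^J$ and $J!$. This determines the leading term $J\log_2J$ in bits. The remaining $O(J\log\log J)$ gap is open.

## A Proofs and Further Properties

### A.1 Few reference scores

We use two published facts.

- **One-inclusion density** (Haussler et al., 1994). A finite set $\mathcal V$ of binary vectors with VC dimension at most $D$ has at most $D|\mathcal V|$ unordered pairs at Hamming distance one.
- **Mecke's formula** (Last and Penrose, 2017). For a Poisson process $\Pi$ with finite nonatomic intensity $\lambda\mu$ and measurable $v\ge0$,
$$\mathbb E\sum_{y\in\Pi}v(y,\Pi\setminus\{y\})=\lambda\,\mathbb E\int v(y,\Pi)\,\mu(dy).$$

*Proof of Lemma 3.* Let $P\subseteq\mathcal F$ be finite and nonempty, with pairwise distances greater than $\delta$. It suffices to bound $|P|$, since a maximal such set is the required $\mathcal N$.

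*A set system.* Choose $t_*$ larger than every $g_a(f)$ with $f\in P$. Consider points $y=(a,t,W)$ with $0<t<t_*$ and $W\subseteq[J]$. Let $\mu$ be the product of the weights $w_a$, Lebesgue measure in $t$, and the uniform probability measure in $W$. Define

$$S_f=\{(a,t,W):t<g_a(f),\ j_a(f)\in W\}.$$

A uniform $W$ contains a given action with probability $1/2$. It separates two distinct actions with the same probability. Therefore

$$\mu(S_f\triangle S_{f'})=d(f,f')/2.$$

Membership of $(a,t,W)$ in $S_f$ is determined by the answer to query $(a,t)$. By Lemma 2, any $7J$ points have at most $(30\mathrm e)^J<2^{7J}$ membership patterns. The VC dimension is thus less than $7J$.

*Conditional variance.* Draw $f$ uniformly from $P$. For a finite point set $X$, define

$$v(y,X)=\mathbb E_f\operatorname{Var}\big(\mathbf 1\{y\in S_f\}\mid S_f\cap X\big).$$

Give each trace $S_f\cap X$ its probability. Two traces that differ only at $y$, with probabilities $\alpha$ and $\alpha'$, contribute $\alpha\alpha'/(\alpha+\alpha')\le\min(\alpha,\alpha')$ to $v(y,X\setminus\{y\})$. There are no other contributions.

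Apply one-inclusion density to the traces with probability greater than $\tau$, and integrate over $\tau$. This gives

$$\sum_{y\in X}v(y,X\setminus\{y\})\le\int_0^17J\cdot\#\{\text{traces with probability}>\tau\}\,d\tau=7J. \tag{V}$$

Let $\kappa(X)$ be the number of traces. In a trace class containing $k$ elements of $P$, two independent draws differ with probability $1-1/k$. The integrated conditional variance is half their expected symmetric-difference measure. It is therefore at least $(\delta/4)(1-1/k)$. Averaging over classes gives

$$\int v(y,X)\,\mu(dy)\ge\frac\delta4\left(1-\frac{\kappa(X)}{|P|}\right). \tag{V′}$$

*Counting traces.* Let $\Pi$ be Poisson with intensity $\lambda\mu$, where $\lambda=112J/\delta$. Mecke's formula, (V) and (V′) imply

$$7J\ge28J\left(1-\frac{\mathbb E\kappa(\Pi)}{|P|}\right).$$

Hence $\mathbb E\kappa(\Pi)\ge3|P|/4$.

For each $f\in P$, the expected number of switches among the queries in $\Pi$ is $\lambda\sum_aw_ag_a(f)=\lambda$. By Markov's inequality, on average at most half of $P$ has more than $2\lambda$ switches. Lemma 2 bounds the number of traces of the remaining vectors. Thus

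$$\tfrac34|P|\le\tfrac12|P|+\{2\mathrm e(1+4\lambda/J)\}^J.$$

Since $\delta\le1$, this yields $|P|\le4(2500/\delta)^J$. □

### A.2 Short descriptions inside closed sets

*Proof of Lemma 4.* Mark each edge independently with probability $q_a=\min\{1,Jm_a/\beta\}$. Fix a closed set $U$ with $m(U^c)\le\beta$. Start with an empty forest and scan the edges in order.

1. If the forest already connects the endpoints, accept the edge.
2. Otherwise, if the edge is marked, ask whether it belongs to $U$. If so, accept it and add it to the forest.
3. Reject the edge in all remaining cases.

Closure ensures that the accepted set $V$ lies in $U$. The marks and the string of answers determine $V$. There are at most $J-1$ positive answers. The expected number of negative answers is at most $\sum_{a\notin U}q_a\le J$.

For $a\in U$, let $I_a$ indicate that its endpoints are unconnected when it is scanned. This depends only on earlier marks. Counting positive answers gives

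$$\sum_{a\in U}q_a\,\mathbb EI_a\le J-1.$$

Since $m_a(1-q_a)\le\beta q_a/J$,

$$\mathbb E\,m(U\setminus V)=\sum_{a\in U}m_a(1-q_a)\,\mathbb EI_a\le\beta.$$

Two applications of Markov's inequality show that, with probability at least $1/2$, there are at most $4J$ negative answers and $m(U\setminus V)\le4\beta$. Call such a marking good for $U$.

Draw $T+1$ independent markings. There are at most $2^T$ possible sets $U$, and each has no good marking with probability at most $2^{-T-1}$. Some choice of markings therefore contains a good one for every $U$. Fix that choice.

A good run uses fewer than $5J$ answers and has $m(V^c)\le5\beta$. List the output of the scan for each fixed marking and each binary answer string of length $5J$. Ignore unused answers, and discard runs that need more. This gives the required family of at most $(T+1)32^J$ sets. □

### A.3 Approximation about an arbitrary centre

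Theorem 5 has a geometric form. A *weighted hypergraphic polytope* is a Minkowski sum

$$\mathcal K=\sum_{\varnothing\ne A\subseteq[J]}\omega_A\operatorname{conv}\{\mathbf e_j:j\in A\},\qquad\omega_A\ge0.$$

Weighted graphical zonotopes are the case $|A|=2$.

**Corollary 9 (Arbitrary centres).** *For every such $\mathcal K$, every $x\in\mathcal K$ and $0<\varepsilon\le1/2$, there is a polytope $\mathcal P$ with at most $(C_0/\varepsilon)^J$ vertices such that*

$$(1-\varepsilon)(\mathcal K-x)\subseteq\mathcal P\subseteq\mathcal K-x.$$

*For $\varepsilon\ge(\ln J)/J$, some pair $(\mathcal K,x)$ requires at least $(c/\varepsilon)^J$ vertices, where $c>0$ is universal.*

*Proof.* Write $x=\sum_A\omega_A\sum_{b\in A}x_{A,b}\mathbf e_b$, where each $(x_{A,b})_{b\in A}$ is a probability vector. With $w_{(b,A)}=\omega_Ax_{A,b}$,

$$\mathcal K-x=\sum_{a=(b,A)}w_a\operatorname{conv}\{\mathbf e_j-\mathbf e_b:j\in A\}.$$

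Its support function is $\sum_aw_ag_a(f)$. Each table gives a point $\sum_aw_a(\mathbf e_{\pi(a)}-\mathbf e_b)$ of this body. Let $\mathcal P$ be the convex hull of the points from Theorem 5. Then (W) is the required inequality between support functions.

Conversely, suppose $Q$ vertices always suffice. Every weight vector $w$ arises from some $(\mathcal K,x)$ as above. Given a finite-state law, group the states by a vertex of $\mathcal P$ that maximizes the inner product with $p(s)$. In each group, the best table has weighted gain at least that of this vertex. Thus $Q$ tables, not necessarily safe, retain $1-\varepsilon$ of the weighted gain.

The argument of Section 3.3 applies with the safety requirement omitted. It gives

$$N(J,1-\varepsilon)\le(T+1)Q+T\le2\cdot4^JQ.$$

The lower bound in Theorem 1(ii) completes the proof. □
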